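\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tW}{\widetilde W}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Cluster expansion in an external field]{Cluster Expansion for the Gaussian SK Model in an External Field throughout the Open de Almeida--Thouless Region}
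\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cluster expansion of Aizenman, Lebowitz and Ruelle gives the log-partition function of the Sherrington--Kirkpatrick (SK) model up to an error $o(1)$, at zero field and $\beta<1$. Dey and Wu extended it to fields $h=O(N^{-1/4})$ and asked how to treat stronger ones. We answer this by expanding around an exact solution of the Thouless--Anderson--Palmer (TAP) equations.

For Gaussian disorder we cover every positive field in the open de Almeida--Thouless region, and every vanishing field when $\beta<1$. Up to $o(1)$ in probability, the log-partition function is the TAP free energy plus an explicit determinant correction. This correction converges to a Gaussian law with mean $\frac34\log(1-\lambda)-\frac12\log(1-\lambda')$ and variance $-\frac12\log(1-\lambda)$, where $1-\lambda$ and $1-\lambda'$ are the two stability eigenvalues of de Almeida and Thouless.

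For symmetric disorder with $4+\eps$ moments, $\beta<1$ and any vanishing field, we prove that the TAP free energy captures the whole effect of the field up to $o(1)$. When $h=\rho N^{-\alpha}$ with any $\alpha>0$, this effect is an explicit sum over trees with at most $1/\alpha$ leaves.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction and Main Results}

At zero field and high temperature, the partition function $Z_N$ of the SK model is understood sample by sample. Aizenman, Lebowitz and Ruelle~\cite{ALR} showed that $\log Z_N$ is a constant plus a sum over the edges and loops of the complete graph, with an error that tends to zero. In a positive field much less is known. The fluctuations are then Gaussian of order $\sqrt N$~\cite{GT,CDP}, and a central limit theorem on that scale says nothing about the terms of order one.

Dey and Wu~\cite{DW} discovered that the expansion survives in a field $h=\rho N^{-\alpha}$ with $\alpha\ge1/4$, once paths are added to the loops. For $\alpha<1/4$, which they call the super-critical regime, graphs of unbounded size dominate their expansion. They single out its extension to this regime as the central question left by their work~\cite[Section 8.1]{DW}.

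We give such an extension for every $\alpha>0$ and $\beta<1$. For Gaussian disorder we also reach fields of order one, in the whole open de Almeida--Thouless (AT) region. The idea is to change the reference measure. Instead of spins with mean $\tanh h$, we use spins whose means solve the TAP equations. The tree clusters are then absorbed in the TAP free energy, and what remains is again a sum over loops, now with vertex weights. The difficulty is that the new reference measure depends on the disorder, and this dependence changes the answer at order one.

\subsection{Definitions}
Let $W$ be a symmetric $N\times N$ matrix with $W_{ij}=J_{ij}/\sqrt N$ for $i<j$, where the $J_{ij}$ are i.i.d., symmetric and of variance one. The diagonal entries are independent $\N(0,2/N)$ variables. Put
\[
H_N(\sigma)=\frac\beta2\sigma^TW\sigma+h\sum_i\sigma_i,\qquad Z_N(\beta,h)=\sum_{\sigma\in\{\pm1\}^N}e^{H_N(\sigma)}.
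\]
The diagonal only adds a spin-independent $\N(0,\beta^2/2)$ variable to $H_N$. For Gaussian disorder it makes $W$ a GOE matrix. We write $\la\cdot\ra$ for the Gibbs average and $R_{12}$ for the overlap of two replicas. We also use $(x,y)_N=x\cdot y/N$ and $\|x\|_N=|x|/\sqrt N$.

For $m\in[-1,1]^N$ let $q_m=\|m\|_N^2$ and $\Lambda=\diag(1-m_i^2)$. The TAP free energy~\cite{TAP} is
\[
F(m)=\frac\beta2m^TWm+h\sum_im_i+\sum_iS(m_i)+\frac{\beta^2N}4(1-q_m)^2,
\]
where $S(a)$ is the entropy of a $\pm1$ variable with mean $a$. Throughout, $\eta\sim\N(0,1)$.

\begin{ass}\label{ass}
The number $\beta>0$ is fixed, $h=h_N>0$ tends to a finite limit $h_\infty$, and one of the following holds.
\begin{enumerate}
\item[(W)] \textsc{Weak field:} $h_\infty=0$ and $\beta<1$. In this case we set $q=0$.
\item[(P)] \textsc{Positive field:} $h_\infty>0$ and $\beta^2\E\sech^4(h_\infty+\beta\sqrt q\eta)<1$, where $q$ is the unique solution of $q=\E\tanh^2(h_\infty+\beta\sqrt q\eta)$.
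\end{enumerate}
\end{ass}

With $Y=h_\infty+\beta\sqrt q\eta$, define
\[
\lambda=\beta^2\E\sech^4Y,\qquad \lambda'=\beta^2\E\bigl[\sech^2Y\,(1-3\tanh^2Y)\bigr].
\]
Then $\lambda'\le\lambda<1$, and $\lambda=\lambda'=\beta^2$ in case (W).

\subsection{Related Results}
A survey of free energy fluctuations is given in~\cite{CWL}, and the critical point at zero field is treated in~\cite{DH}. Wu~\cite{Wu} recently used the weak field expansion for approximate counting. For the SK model that work also assumes $h=O(N^{-1/4})$.

The condition $\lambda<1$ comes from~\cite{AT}. Toninelli~\cite{Ton} proved that replica symmetry fails when $\lambda>1$. Lopatto~\cite{Lop} proved the replica symmetric formula up to the AT line, and Kusuoka and Nakajima~\cite{KN} obtained a quantitative version.

Expansions around the TAP free energy go back to~\cite{TAP,Ple}. Bolthausen~\cite{Bol14} constructed approximate TAP solutions by an iteration, and the limiting spectrum of the Hessian at these points is studied in~\cite{GSS}. Second moment arguments conditional on the iteration~\cite{Bol19,BY}, and the variational formulas of~\cite{CP}, relate $F$ to $\log Z_N$ with an error $o(N)$. For spherical models, estimates of constant order around a critical point were obtained by Subag~\cite{Sub} and by Huang, Montanari and Pham~\cite{HMP}. We know of no earlier result that identifies $\log Z_N$ up to $o(1)$ in the Ising SK model when $h\gg N^{-1/4}$.

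\subsection{Main Results}
In Proposition~\ref{prop:tap} we show that, with high probability, Bolthausen's iterates approach a nondegenerate local maximum of $F$. We call it the TAP solution and denote it by $m_*$.

\begin{thm}[Gaussian disorder]\label{thm:gauss}
Suppose that the disorder is Gaussian and Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] \textsc{Loop formula:} With $\Lambda$ evaluated at $m_*$,
\begin{align*}
\log Z_N(\beta,h)=F(m_*)&+\frac{\beta^2N}4(1-q_{m_*})^2-\frac12\log\det\bigl(-\Lambda\nabla^2F(m_*)\bigr)\\
&+\frac12\log(1-\lambda)+o_\pr(1).
\end{align*}
\item[(b)] \textsc{Limit law:} As $N\to\infty$,
\[
\log Z_N(\beta,h)-F(m_*)\Longrightarrow\N\Bigl(\frac34\log(1-\lambda)-\frac12\log(1-\lambda'),\ -\frac12\log(1-\lambda)\Bigr).
\]
The conditional law given $m_*$ converges in probability to the same limit.
\end{enumerate}
\end{thm}

The TAP equations express $Wm_*$, and hence $F(m_*)$, as a function of $m_*$. So the correction in (b) is asymptotically independent of the leading term.

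\begin{rem}[The constants]
The numbers $1-\lambda$ and $1-\lambda'$ are the replicon and longitudinal eigenvalues of~\cite{AT}. In case (W) the limit in (b) is the law found in~\cite{ALR}, after allowing for the diagonal of $W$.
\end{rem}

\begin{rem}[Optimality of the region]
The variance in (b) diverges as $\lambda\uparrow1$. If $h_\infty>0$ and $\lambda>1$, consider any critical point whose coordinates have limiting distribution $\tanh Y$ in the sense of Section~\ref{sec:cond}. There $F/N$ still tends to the replica symmetric value, by the computation~\eqref{eq:RS}. By~\cite{Ton}, $F$ then exceeds $\log Z_N$ by order $N$.
\end{rem}

For weak fields we allow general disorder and make the trees explicit. Let
\[
\cT_N=\max\bigl\{F(m)-F(0):\ q_m\le(1-\beta)^2/8\bigr\}.
\]
We can write $F(m)-F(0)=h\one\cdot m-\frac12m^TG^{-1}m+U(m)$, where
\[
G=\bigl((1+\beta^2)I-\beta W\bigr)^{-1},\qquad U(m)=\frac{\beta^2}{4N}\Bigl(\sum_im_i^2\Bigr)^2-\sum_i\sum_{j\ge2}\frac{m_i^{2j}}{2j(2j-1)}.
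\]
Consider a tree whose internal vertices have even degrees, all at least four. Place the vector $\one$ at each leaf, the matrix $G$ on each edge, and the tensor $\nabla^dU(0)$ at each internal vertex of degree $d$. Contract all indices and divide by the number of automorphisms of the tree. Let $T_k$ be the sum of these weights over the finitely many such trees with $2k$ leaves. For example,
\[
T_1=\frac12\one^TG\one,\qquad T_2=\frac{\beta^2}{4N}|G\one|^4-\frac1{12}\sum_i(G\one)_i^4 .
\]
Each edge sums over walks in the complete graph, and $T_1$ plays the role of the path clusters of~\cite{DW}.

\begin{thm}[General disorder in a weak field]\label{thm:general}
Suppose that $J_{12}$ is symmetric with variance one and $\E|J_{12}|^{4+\eps}<\infty$ for some $\eps>0$. Let $\beta<1$ and $0<h\to0$.
\begin{enumerate}
\item[(a)] \textsc{Any vanishing field:} $\log Z_N(\beta,h)=\log Z_N(\beta,0)+\cT_N+o_\pr(1)$.
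\item[(b)] \textsc{Tree expansion:} If $h\sqrt{\log N}\to0$, then with high probability $\cT_N=\sum_{k\ge1}h^{2k}T_k$, and $|T_k|\le CN(C\log N)^{k-1}$ for all $k$. In particular, for $h=\rho N^{-\alpha}$ with any $\rho,\alpha>0$,
\[
\log Z_N(\beta,h)=\log Z_N(\beta,0)+\sum_{1\le k\le1/(2\alpha)}h^{2k}T_k+o_\pr(1).
\]
\end{enumerate}
\end{thm}

Here $\log Z_N(\beta,0)$ is given by the edges and loops of~\cite{ALR}. Thus edges, loops and finitely many types of trees describe the model in the entire super-critical regime.

\subsection{A word on the proof}
We first prove that $F$ is strongly concave near Bolthausen's iterates. This uses the Sudakov--Fernique inequality after conditioning on the iteration, a method due to Celentano~\cite{Cel}.

Next we find the law of $W$ given $m_*$. By the Kac--Rice formula it is a Gaussian law, tilted by a determinant and restricted to the event that the given critical point is the one selected by the iteration. Planting a critical point in this way is familiar from~\cite{Sub,FMM,Hua,HMP}. Our new observation is that the restriction can be removed at no cost, because the selection is stable under small changes of $W$ and the tilted law satisfies a Poincar\'e inequality. We never have to count critical points.

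Under the untilted law we write $Z_Ne^{-F(m_*)}$ and the inverse square root of the determinant as integrals of the same form, over Ising and Gaussian spins respectively. Small subgraph conditioning~\cite{Jan,Ban} shows that both are governed by the same loops. We truncate the second moment using the overlap in a spiked matrix model, in the spirit of~\cite{EK,EKJ}. A scalar inequality of Lopatto~\cite{Lop} makes this work for all $\lambda<1$. The determinant tilt then shifts the loops, which produces the coefficient $3/4$. General disorder is reached by a Lindeberg comparison.

\subsection{Organization of the Paper}
Section~\ref{sec:tap} constructs $m_*$ and Section~\ref{sec:cond} conditions on it. Section~\ref{sec:loop} contains the loop expansion. Theorem~\ref{thm:gauss} is proved in Section~\ref{sec:gauss} and Theorem~\ref{thm:general} in Section~\ref{sec:general}. Section~\ref{sec:open} lists open questions. In Sections~\ref{sec:tap}--\ref{sec:gauss} the disorder is Gaussian and Assumption~\ref{ass} is in force.

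\section{Construction of the TAP Solution}\label{sec:tap}

We rescale so as to treat both cases together. Let $\theta=\sqrt q$ in case (P) and $\theta=h/\sqrt{1-\beta^2}$ in case (W). The functions $f_N(z)=\theta^{-1}\tanh(h+\beta\theta z)$ are $\beta$-Lipschitz. They converge pointwise to
\[
f(z)=q^{-1/2}\tanh(h_\infty+\beta\sqrt qz)\ \text{ in case (P)},\qquad f(z)=\sqrt{1-\beta^2}+\beta z\ \text{ in case (W)}.
\]
Put $\ell=1-qf^2$ and $b=\beta^2(1-q)$. Inside expectations, $f$ and $\ell$ are evaluated at $\eta$. In both cases
\[
f'=\beta\ell,\qquad\E f^2=1,\qquad\E\ell=1-q,\qquad\beta^2\E\ell^2=\lambda .
\]
If $m=\theta n$ with $n=f_N(z)$ coordinatewise, then
\begin{align}
\nabla F(m)&=\beta\theta\bigl(Wn-z-\beta(1-q_m)n\bigr),\label{eq:grad}\\
-\nabla^2F(m)&=\Lambda^{-1}+\beta^2(1-q_m)I-\beta W-2\beta^2mm^T/N.\label{eq:hess}
\end{align}

\subsection{Two Gaussian Computations}
Let $\chi(a)=\E f(\eta)f(\eta')$, where $\eta,\eta'$ are standard Gaussians with correlation $a$. Since $\chi'(a)=\E f'(\eta)f'(\eta')\le\lambda$,
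\begin{equation}\label{eq:chi}
1-\chi(a)\le\lambda(1-a),\qquad a\in[-1,1].
\end{equation}
The following matrices control both the Hessian and the first moment:
\[
\Gamma=\begin{pmatrix}\E\ell f^2&\E\ell f\eta\\ \E\ell f\eta&\E\ell\eta^2\end{pmatrix},\qquad A=\begin{pmatrix}2\beta^2q-b&\beta\\ \beta&0\end{pmatrix}.
\]

\begin{lem}\label{lem:two}
We have $\det(I-A\Gamma)=(1-\lambda)(1-\lambda')$, $\Gamma>0$ and $A<\Gamma^{-1}$.
\end{lem}
\begin{proof}
Integration by parts gives $\Gamma_{12}=\E(\ell f)'=\lambda'/\beta$. As $\ell'=-2\beta q\ell f$, it also gives $\Gamma_{22}=1-q-2q\lambda'$. Moreover $2\beta^2q\Gamma_{11}=\lambda-\lambda'$. Hence
\[
\det(I-A\Gamma)=(1-\beta\Gamma_{12})^2-\Gamma_{11}(A_{11}+\beta^2\Gamma_{22})=(1-\lambda')^2-(\lambda-\lambda')(1-\lambda').
\]
Since $f(0)>0$, the functions $f(z)$ and $z$ are not proportional, so $\Gamma>0$. As $\det A<0$, one eigenvalue of $I-\Gamma^{1/2}A\Gamma^{1/2}$ exceeds one. The determinant is positive, so the other eigenvalue is positive too.
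\end{proof}

\subsection{Bolthausen's Iteration}
Let $\kappa=\E f'=\beta(1-q)$, $n^{-1}=0$, $n^0=\one$, and
\[
z^{j+1}=Wn^j-\kappa n^{j-1},\qquad n^{j+1}=f(z^{j+1}).
\]
We use the state evolution theorem~\cite{Bol14,BM}. For fixed $k$, the empirical law of $(z_i^1,\dots,z_i^k)$ converges in probability, in the quadratic Wasserstein distance, to a centered Gaussian vector $(\eta_1,\dots,\eta_k)$. Its covariance is $\E\eta_{i+1}\eta_{j+1}=\E\phi_i\phi_j$, where $\phi_0=1$ and $\phi_j=f(\eta_j)$.

Each $\eta_j$ is standard. The vector is nondegenerate by induction: if $(\eta_1,\dots,\eta_j)$ is nondegenerate, then $\phi_j$ is not a function of $\eta_1,\dots,\eta_{j-1}$, so $\phi_0,\dots,\phi_j$ are linearly independent. By~\eqref{eq:chi},
\begin{equation}\label{eq:cauchy}
\E(\eta_{j+1}-\eta_j)^2=\E(\phi_j-\phi_{j-1})^2\le C\lambda^j .
\end{equation}
Set $m^k=\theta f_N(z^k)$ and $B_k(\delta)=\{m\in(-1,1)^N:\|m-m^k\|_N\le\delta\theta\}$. Note that $\|m^k/\theta-n^k\|_N\to0$ in probability.

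\begin{prop}\label{prop:tap}
There are $c,\delta,k_0>0$ such that for each fixed $k\ge k_0$, with high probability, $-\nabla^2F\ge2c$ on $B_k(2\delta)$ and $F$ has a critical point $m_*\in B_k(\delta/2)$. With high probability this point is the same for any two such $k$, and $\|m_*-m^k\|_N\le C\theta\lambda^{k/2}$. If $m_*=\theta f_N(z)$, the empirical law of $z$ converges in probability to $\N(0,1)$ in the quadratic Wasserstein distance.
\end{prop}

\begin{proof}
We start with the Hessian bound. In case (W) we have $q_m\to0$ on $B_k(2\delta)$ and $\|W\|\to2$, so~\eqref{eq:hess} is at least $(1-\beta)^2-o_\pr(1)$.

Consider case (P). Condition on $z^1,\dots,z^k$. Then $W$ is known on the span $V$ of $n^0,\dots,n^{k-1}$, and its compression to $V^\perp$ is that of an independent GOE matrix. For $\|v\|_N=1$, write $v=u+v^\perp$ with $u=\sum_{j<k}a_jn^j$ and $v^\perp\in V^\perp$. By nondegeneracy the $a_j$ are bounded for fixed $k$. We have
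\[
Wu=\xi_0+\kappa u^-,\qquad\text{where }\xi_0=\sum_{j<k}a_jz^{j+1},\quad u^-=\sum_{j<k}a_jn^{j-1}\in V.
\]
State evolution and integration by parts give $(u,\xi_0)_N=\kappa(u,u^-)_N+o_\pr(1)$. Therefore, uniformly in $v$,
\[
(v,Wv)_N=2(v,\xi_0)_N+(v^\perp,Wv^\perp)_N+o_\pr(1).
\]

For all vectors $x,y$ one has $\|xx^T-yy^T\|_F^2\le2\bigl||x|x-|y|y\bigr|^2$. We apply the Sudakov--Fernique inequality and Gaussian concentration to the supremum of $(v,\nabla^2F(m)v)_N$ over $v$ and $m\in B_k(2\delta)$. For an upper bound up to $o_\pr(1)$, they allow us to replace $(v^\perp,Wv^\perp)_N$ by $2\|v^\perp\|_N(g,v^\perp)_N$, where $g$ is an independent standard Gaussian vector. As $(g,u)_N=o_\pr(1)$, this replaces $(v,Wv)_N$ by $2(v,\xi)_N$, with $\xi=\xi_0+\|v^\perp\|_Ng$.

Put $\bar s=(v,n^{k-1})_N$ and $\xi'=\xi-\bar sz^k$. In the limiting empirical law, $\xi'$ is Gaussian with variance $1-\bar s^2$ and independent of $\eta_k$. This holds uniformly over the bounded coefficients. Let $p=(s,t)^T$ with $s=(v,n^k)_N$ and $t=(v,z^k)_N$. In the rest of this argument, $o$ denotes errors that become arbitrarily small, uniformly in $v$ and $m$, when $N\to\infty$ with $k$ large and $\delta$ small. By~\eqref{eq:cauchy}, $\bar s=s+o$.

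Fix a small $\eps>0$. Let $D=(\Lambda^{-1}-\eps I)^{-1}$ and $\ell_\eps=\ell/(1-\eps\ell)$. Define $\Gamma_\eps$ as $\Gamma$ with $\ell_\eps$ in place of $\ell$, and let $b_\eps=\beta^2\E\ell_\eps=b+\eps\lambda+O(\eps^2)$. Take
\[
w=\beta\xi'+d_1n^k+d_2z^k,\qquad(d_1,d_2)^T=\Gamma_\eps^{-1}p.
\]
The entries of $D$ are bounded Lipschitz functions of the $m_i$. The limiting empirical law of $w$ has a fourth moment bounded independently of $k$. Hence
\[
(w,Dw)_N=(1-s^2)b_\eps+p^T\Gamma_\eps^{-1}p+o,
\]
and the choice of $\delta$ here does not depend on $k$. Now use $(v,\Lambda^{-1}v)_N\ge\eps+2(v,w)_N-(w,Dw)_N$ and $b_\eps\ge b$. This gives
\begin{multline*}
2\beta(v,\xi)_N-(v,\Lambda^{-1}v)_N-\beta^2(1-q_m)+2\beta^2(m,v)_N^2\\
\le-\eps+b_\eps-b+p^T(A-\Gamma_\eps^{-1})p+o .
\end{multline*}
For small $\eps$, Lemma~\ref{lem:two} bounds the right side by $-\eps(1-\lambda)/2+o$. The Hessian bound follows.

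By~\eqref{eq:grad} and~\eqref{eq:cauchy}, $\|\nabla F(m^k)\|_N\le C\theta\lambda^{k/2}$ with high probability. Strong concavity places the maximizer of $F$ on the closure of $B_k(2\delta)$ within $C\theta\lambda^{k/2}$ of $m^k$. It is not on the boundary of the cube, where $S$ has infinite slope. For large $k$ it is therefore the unique critical point in $B_k(2\delta)$. Summing~\eqref{eq:cauchy} shows that for $k,k'\ge k_0$ the point obtained from $k'$ lies in $B_k(2\delta)$, so the two points agree. Finally, \eqref{eq:grad} gives $\|z-z^{k+1}\|_N\le C\lambda^{k/2}$ with high probability, and $k$ is arbitrary.
\end{proof}

\section{Conditioning on the TAP Solution}\label{sec:cond}

Fix an integer $k\ge k_0$. For $m\ne0$, the matrices $W$ with $\nabla F(m)=0$ form an affine space. Let $Q_m$ be the GOE law conditioned on this space. Inside it, consider the sets
\begin{align*}
\cG_m&=\{W:\ m\in B_k(\delta),\ -\nabla^2F\ge c\text{ on }B_k(\delta)\},\\
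\cG'_m&=\{W:\ \|W\|\le3,\ m\in B_k(\delta/2),\ -\nabla^2F\ge2c\text{ on }B_k(2\delta)\}.
\end{align*}
A matrix $W$ lies in $\cG_m$ for at most one $m$. We take this $m$ as the precise definition of $m_*$, and put $m_*=0$ if there is none.

Let $\log_c$ agree with $\log$ on $[c,\infty)$ and with its tangent at $c$ on $(-\infty,c]$. Define a probability measure $\nu_m$ by
\[
D_m:=\frac{d\nu_m}{dQ_m}\propto\exp\tr\log_c\bigl(-\nabla^2F(m)\bigr).
\]

\begin{prop}\label{prop:cond}
The conditional law of $W$ given $m_*=m\neq0$ is $\nu_m(\,\cdot\mid\cG_m)$. The functions $D_m$ and $1/D_m$ are bounded in $L^2(Q_m)$, uniformly in $N$ and $m$. With high probability, $\nu_{m_*}(\cG_{m_*})\ge1-C/N$.
\end{prop}

\begin{proof}
For $m\ne0$ the map $W\mapsto\nabla F(m)$ is affine and onto. Let $p_m$ be the density of $\nabla F(m)$ at zero. The Kac--Rice formula, which here is just the coarea formula, gives for measurable $\varphi\ge0$
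\[
\E[\varphi(W,m_*);m_*\ne0]=\int p_m\,\E_{Q_m}\bigl[\varphi(W,m)\,|\det\nabla^2F(m)|\,;\cG_m\bigr]\,dm .
\]
On $\cG_m$ the absolute determinant is proportional to $D_m$. This proves the first claim.

The measure $Q_m$ has density proportional to $\exp(-N\|W\|_F^2/4)$ on its affine space. The function $\log D_m$ is concave and $(\beta\sqrt N/c)$-Lipschitz in the Frobenius norm. Gaussian concentration gives the second claim. By concavity and the Brascamp--Lieb inequality, $\nu_m$ satisfies a Poincar\'e inequality with constant $2/N$.

On $\{\|W\|\le4\}$ the map $W\mapsto m^k/\theta$ is Lipschitz from the operator norm to $\|\cdot\|_N$, with a constant independent of $N$. So there is a fixed $\eps>0$ such that $\cG_m$ contains the Frobenius $\eps$-neighborhood of $\cG'_m$ in the affine space. The Poincar\'e inequality for $(1-\operatorname{dist}(W,\cG'_m)/\eps)_+$ yields
\[
\nu_m(\cG'_m)\bigl(1-\nu_m(\cG_m)\bigr)\le\frac2{N\eps^2}\,\nu_m(\cG_m).
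\]
By Proposition~\ref{prop:tap}, $W\in\cG'_{m_*}$ with high probability. By the first claim, $\nu_m(\cG'_m\mid\cG_m)\ge1/2$ at $m=m_*$ with high probability. For such $m$ we obtain $1-\nu_m(\cG_m)\le4/(N\eps^2)$.
\end{proof}

We can thus choose deterministic sets $M_N$, with $\pr(m_*\in M_N)\to1$, so that along every sequence $m=\theta f_N(z)\in M_N$:
\begin{itemize}
\item the empirical law of $z$ tends to $\N(0,1)$ in the quadratic Wasserstein distance;
\item $\nu_m(\cG_m)\to1$.
\end{itemize}
We call these sequences \emph{typical}. Along them, the conditional law of $W$ is within $o(1)$ of $\nu_m$ in total variation, and it is mutually contiguous with $Q_m$. In particular, an event whose $Q_m$-probability tends to one along every typical sequence has high probability in the original model.

\section{Loop Expansion around the TAP Solution}\label{sec:loop}

In this section we fix a typical sequence $m=\theta n$, $n=f_N(z)$, and work under $Q_m$. Let $e=n/|n|$, $\zeta=z/|n|$ and $P=I-ee^T$. The empirical law of $(z_i,n_i,\Lambda_{ii})$ tends to that of $(\eta,f,\ell)$ in the quadratic Wasserstein distance. In particular $e\cdot\zeta\to\beta(1-q)$. By~\eqref{eq:grad}, $We=\zeta+\beta(1-q_m)e$. So we may write
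\begin{equation}\label{eq:W}
W=P\tW P+\zeta e^T+e\zeta^T+\epsilon_Nee^T,\qquad\epsilon_N=\beta(1-q_m)-e\cdot\zeta\to0,
\end{equation}
where $\tW$ is a GOE matrix.

\subsection{Three Integrals}
Let $\mu_1$ be the law of $x=\sigma-m$, where $\sigma$ has independent $\pm1$ coordinates with mean $m$. Let $\mu_2=\N(0,\Lambda)$. In case (W) only, let $\mu_3$ be the uniform law on $\{\pm1\}^N$. Under $\mu_j$ set
\[
s=e\cdot x,\qquad t=\zeta\cdot x,\qquad r=N^{-1/2}\Bigl(|x|^2-\int|x|^2d\mu_j\Bigr).
\]
Write $\mathcal H_W(x)=\frac\beta2x^TWx-\frac{\beta^2}{4N}|x|^4$, and define
\[
E_1=\mathcal H_W+\beta^2q_ms^2,\qquad E_2=E_1+\beta^2r^2/4,\qquad E_3=\mathcal H_W .
\]
We have the exact identities
\begin{equation}\label{eq:ident}
\begin{gathered}
\int e^{E_1}d\mu_1=Z_N(\beta,h)e^{-F(m)},\qquad\int e^{E_3}d\mu_3=Z_N(\beta,0)e^{-F(0)},\\
\int e^{E_2}d\mu_2=e^{\beta^2N(1-q_m)^2/4}\det\bigl(-\Lambda\nabla^2F(m)\bigr)^{-1/2}\quad\text{on }\cG_m .
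\end{gathered}
\end{equation}
For $\mu_1$, note that $\log\mu_1(x)=x\cdot\tanh^{-1}m-\sum_iS(m_i)$. Since $\nabla F(m)=0$,
\[
H_N(\sigma)-\log\mu_1(x)-F(m)=\frac\beta2x^TWx+\beta^2(1-q_m)\,m\cdot x-\frac{\beta^2N}4(1-q_m)^2 .
\]
This equals $E_1$ because $|x|^2=N(1-q_m)-2m\cdot x$. The identity for $\mu_3$ is immediate. In $E_2$ the quartic terms cancel, so the last identity is a Gaussian integral.

Fix $\delta_N\to0$ with $\delta_N\sqrt N\to\infty$. Define the band and the restricted integrals
\[
\cB=\{x:|s|,|t|,|r|\le\delta_N\sqrt N\},\qquad I_j=\int_\cB e^{E_j}d\mu_j .
\]
The weighted loop sums are
\begin{gather*}
L_1=\frac\beta2\sum_i\Lambda_{ii}\tW_{ii},\qquad L_2=\frac{\beta^2}2\sum_{i<i'}\Lambda_{ii}\Lambda_{i'i'}\Bigl(\tW_{ii'}^2-\frac1N\Bigr),\\
L_k=\beta^k\sum_{|\gamma|=k}\ \prod_{i\in\gamma}\Lambda_{ii}\prod_{ii'\in\gamma}\tW_{ii'}\qquad(k\ge3),
\end{gather*}
where $\gamma$ runs over the cycles of the complete graph. Put $v_k=\lambda^k/(2k)$ and $v=\sum_kv_k=-\frac12\log(1-\lambda)$. Finally let
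\[
c_1=c_3=\bigl((1-\lambda)(1-\lambda')\bigr)^{-1/2},\qquad c_2=(1-\lambda)^{-1/2}c_1 .
\]

\begin{prop}\label{prop:loop}
The variables $L_k$ and $I_j$ converge jointly in law to $L_k^\infty$ and $c_j\cY$. Here the $L_k^\infty\sim\N(0,v_k)$ are independent and $\cY=\exp\sum_k(L_k^\infty-v_k/2)$.
\end{prop}

The rest of the section proves this. Fix $j$. By~\eqref{eq:W} and $|Px|^2=|x|^2-s^2$, we have $E_j(x)=\mathcal H_{\tW}(Px)+V(x)$, where $V$ is deterministic. Since $|x|^2/N\to1-q$ on $\cB$, uniformly on $\cB$
\begin{equation}\label{eq:V}
V(x)=\tfrac12(s,t)A(s,t)^T+o(1)s^2+\one_{\{j=2\}}\beta^2r^2/4 .
\end{equation}
Let $c_{j,N}=\int_\cB e^Vd\mu_j$. Let $\pi$ be the law of $u=Px$ when $x$ has law $c_{j,N}^{-1}\one_\cB e^Vd\mu_j$. Then
\[
I_j=c_{j,N}X,\qquad X=\int e^{\mathcal H_{\tW}(u)}d\pi(u),\qquad\E X=1 .
\]

\subsection{Moment Computations}

\begin{lem}\label{lem:mom}
The functions $\one_\cB e^V$ are uniformly integrable under $\mu_j$, and $c_{j,N}\to c_j$. For small fixed $\delta'>0$,
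\[
\iint_{|u\cdot u'|\le\delta'N}\exp\Bigl(\frac{\beta^2(u\cdot u')^2}{2N}\Bigr)d\pi\,d\pi\to(1-\lambda)^{-1/2}=e^v .
\]
\end{lem}
\begin{proof}
Take independent $x,x'\sim\mu_j$ and put $\omega=x\cdot x'/\sqrt N$. Let $\Xi=(s,t,s',t',\omega)$, with $r,r'$ appended if $j=2$. This is a sum of $N$ independent centered vectors. Its covariance tends to a block diagonal matrix $\Sigma$ with blocks $\Gamma$, $\Gamma$, $\lambda/\beta^2$, and two further blocks $2\lambda/\beta^2$ if $j=2$.

Let $|y|\le\delta''\sqrt N$ with $\delta''$ small, and put $\tau_i=|y|(1+|z_i|)/\sqrt N$. The logarithmic moment generating function of the $i$-th summand at $y$ differs from its quadratic part by at most $C\min(\tau_i^2,\tau_i^3)$. The $z_i^2$ are uniformly integrable under their empirical law. So for every $\eps>0$ there is $\delta''>0$ such that, for large $N$,
\[
\bigl|\log\E e^{y\cdot\Xi}-\tfrac12y^T\Sigma y\bigr|\le\eps|y|^2\qquad\text{for }|y|\le\delta''\sqrt N.
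\]
Hence $\Xi\Rightarrow\N(0,\Sigma)$. Chernoff's bound over a finite net of directions shows that, for every $\eps>0$,
\[
\pr(\Xi^T\Sigma^{-1}\Xi\ge a^2)\le C_\eps e^{-(1-\eps)a^2/2}\qquad\text{for }0\le a\le c_\eps\sqrt N .
\]
Thus for any fixed matrix $M<\Sigma^{-1}$, the variables $\exp(\Xi^TM\Xi/2)$, restricted to $|\Xi|\le c_M\sqrt N$, are uniformly integrable.

We have $Px\cdot Px'/\sqrt N=\omega-ss'/\sqrt N$, and $|ss'|/\sqrt N\le\delta_N|s|$ on $\cB\times\cB$. By~\eqref{eq:V}, Lemma~\ref{lem:two} and $\lambda<1$, the exponents in the statement are bounded by such a quadratic form. The limits are therefore Gaussian integrals. Each pair $(s,t)$ contributes $\det(I-A\Gamma)^{-1/2}=c_1$, and each of $\omega,r,r'$ contributes $(1-\lambda)^{-1/2}$.
\end{proof}

\subsection{Overlap Control in the Spiked Model}
Given $Y$, let $\sigma_0=\pm1$ have mean $\tanh Y$. Let $Y_\gamma=Y+\gamma\sigma_0+B_\gamma$, where $B$ is an independent Brownian motion. Then $\tanh Y_\gamma$ is the conditional mean of $\sigma_0$ given the path up to time $\gamma$. It is a martingale with quadratic variation $\sech^4Y_\gamma\,d\gamma$. The next inequality, and its division into two cases, are due to Lopatto~\cite{Lop}; see also~\cite{KN}. We include a proof.

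\begin{lem}\label{lem:AT}
We have $\beta^2\E\sech^4Y_\gamma<1$ for all $\gamma\ge0$.
\end{lem}
\begin{proof}
Case (W) is trivial. In case (P), put $\tau=\beta^2q$. Suppose first that $h_\infty\ge\tau$. Then $1-q\le\E\sech^2(\tau+\sqrt\tau\eta)$. The right side is the least mean square error for a uniform sign in a Gaussian channel of strength $\tau$. The best linear estimator bounds it by $1/(1+\tau)$. This gives $\beta^2(1-q)\le1$. By the martingale property, $\E\sech^4Y_\gamma<\E\sech^2Y_\gamma\le1-q$.

Now suppose that $h_\infty<\tau$. Girsanov's formula gives
\[
\E\sech^4Y_\gamma=e^{-\gamma/2}\,\E\bigl[\sech^3(Y+B_\gamma)\sech Y\bigr].
\]
We may symmetrize the density of $Y$. Its product with $\sech y$ is then proportional to $e^{-y^2/2\tau}\cosh(h_\infty y/\tau)/\cosh y$, which is even and decreasing in $|y|$. So is $\sech^3$, and the convolution of two such functions is largest at zero. Hence the right side is at most $\E\sech^4Y=\lambda/\beta^2$.
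\end{proof}

Let $\widehat\pr$ be the law with density $X$ with respect to the law of $\tW$. Under $\widehat\pr$ we can write
\begin{equation}\label{eq:spike}
\tW=W'+\beta u_0u_0^T/N,
\end{equation}
where $W'$ is GOE and $u_0=Px_0\sim\pi$ is independent of $W'$. The posterior law of $u_0$ given $\tW$ is $X^{-1}e^{\mathcal H_{\tW}}d\pi$. We denote its averages by $\la\cdot\ra_\pi$.

\begin{lem}\label{lem:overlap}
We have $\widehat\E\la|(u,u')_N|\ra_\pi\to0$.
\end{lem}
\begin{proof}
We bound the posterior weight of each overlap, as in~\cite{EK}. The pairs $(u,u')$ and $(u,u_0)$ have the same law. Their overlap is bounded by $2$ and has mean $\widehat\E\|\la u\ra_\pi\|_N^2\ge0$. It is therefore enough to exclude positive values of $(u,u_0)_N$.

Fix $a\in(0,2]$ and put $\gamma=\beta^2a$. On $\cB$ we have $V=o(N)$ and $|x-Px|=o(\sqrt N)$. So if $\|W'\|\le3$, the part of $X$ coming from $|(u,u_0)_N-a|\le\eps$ is at most
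\begin{equation}\label{eq:FP}
e^{\beta^2N(\eps^2-a^2)/2+o(N)}\int_\cB\exp\bigl(\mathcal H_{W'}(x)+\gamma\,x\cdot x_0\bigr)d\mu_j .
\end{equation}
Use Guerra's interpolation from $\sqrt\gamma\,g\cdot x-\gamma|x|^2/2$ to $\mathcal H_{W'}(x)$, where $g$ is a standard Gaussian vector. The self-overlap terms cancel. The derivative of the expected logarithm of the integral is
\[
N\,\E\bigl\la-\tfrac{\beta^2}4(x,x')_N^2+\tfrac\gamma2(x,x')_N\bigr\ra\le\beta^2a^2N/4 .
\]
At the decoupled end we drop the restriction to $\cB$. By Lemma~\ref{lem:mom}, the law of $x_0$ is contiguous to $\mu_j$. Gaussian concentration in $W'$ and the law of large numbers in $x_0$ now bound the logarithm of~\eqref{eq:FP} by
\[
N\bigl(\psi(\gamma)-\beta^2a^2/4+\beta^2\eps^2/2\bigr)+o_\pr(N).
\]
Here, with $x_0\sim\mu_j$,
\[
\psi(\gamma)=\lim_N\frac1N\sum_i\E\log\int\exp\bigl(\sqrt\gamma\,g_ix_i+\gamma x_ix_{0,i}-\gamma x_i^2/2\bigr)d\mu_j .
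\]

For $j=2$ we have $\psi(\gamma)=\frac12\E[\gamma\ell-\log(1+\gamma\ell)]\le\lambda\beta^2a^2/4$. For $j=1,3$, integration by parts gives $\psi'(\gamma)=\frac12\E(\tanh Y_\gamma-\tanh Y)^2$. Thus $\psi(0)=\psi'(0)=0$ and $\psi''(\gamma)=\frac12\E\sech^4Y_\gamma<1/(2\beta^2)$, by Lemma~\ref{lem:AT}. In all cases $\psi(\gamma)<\beta^2a^2/4$.

So~\eqref{eq:FP} is exponentially small with high probability when $\eps$ is small. On the other hand, $\widehat\pr(X\le1/N)\le1/N$. A finite cover of $[a_0,2]$, for arbitrary $a_0>0$, finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loop}}
The variable $L_k$ lies in the $k$-th Wiener chaos and its variance tends to $v_k$. Its kernel is nonnegative and dominated by that of the unweighted loop sum, which is asymptotically normal~\cite{ALR}. By the fourth moment theorem~\cite[Theorem 5.2.7]{NP}, the contractions of the unweighted kernel tend to zero, and hence so do those of $L_k$. Therefore the $L_k$ converge jointly to the $L_k^\infty$~\cite[Theorem 6.2.3]{NP}.

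Under $\widehat\pr$, contiguity of $x_0$ to $\mu_j$ shows that $\|u_0\|_\infty\le\log N$ with high probability. It also shows that $\beta^2(u_0,\Lambda u_0)_N\to\lambda$ in probability. Insert~\eqref{eq:spike} in $L_k$ and expand. The term using only the spike equals $(\beta^2(u_0,\Lambda u_0)_N)^k/(2k)+o(1)$, which tends to $v_k$. In a mixed term, the edges carrying $W'$ form $d\ge1$ disjoint paths. Summing over the other vertices gives a coefficient of size at most $N^{-d+o(1)}$. The conditional second moment of that term is then at most $N^{d}N^{-2d+o(1)}\to0$. Thus $(L_k)_k\Rightarrow(L_k^\infty+v_k)_k$ under $\widehat\pr$.

By Lemma~\ref{lem:overlap} there are $\eps_N\to0$ such that the event
\[
\mathcal A=\bigl\{\la\one\{|u\cdot u'|>\delta'N\}\ra_\pi\le\eps_N\bigr\}
\]
has $\widehat\pr(\mathcal A)\to1$. Since $\E e^{\mathcal H_{\tW}(u)+\mathcal H_{\tW}(u')}=e^{\beta^2(u\cdot u')^2/2N}$, Lemma~\ref{lem:mom} gives
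\[
\limsup\E X^2\one_{\mathcal A}\le e^v=\E\cY^2 .
\]
Let $(X_\infty,L^\infty)$ be a subsequential limit of $(X\one_{\mathcal A},L)$. For a bounded continuous function $\varphi$ of finitely many coordinates,
\[
\E X_\infty\varphi(L^\infty)=\lim\widehat\E\varphi(L)=\E\cY\varphi(L^\infty).
\]
So $\E[X_\infty\mid L^\infty]=\cY$. Together with $\E X_\infty^2\le\E\cY^2$, this forces $X_\infty=\cY$. As $\cY>0$, we get $\pr(\mathcal A)\to1$, and thus $(X,L)\Rightarrow(\cY,L^\infty)$. The limit is a function of $L^\infty$, so the convergence is also joint in $j$.\qed

\section{Proof for Gaussian Disorder}\label{sec:gauss}

\subsection{Removing the Band}

\begin{lem}\label{lem:band}
The sets $M_N$ can be chosen so that the following holds under $Q_m$, along every typical sequence. For each $j$, if $x$ is drawn from the measure proportional to $e^{E_j}d\mu_j$, then $(s,t,r)/\sqrt N\to0$ in probability.
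\end{lem}

\begin{proof}
\emph{Gaussian spins.} On $\cG_m$ the measure is Gaussian with covariance $(-\nabla^2F(m))^{-1}\le1/c$. So $s$ and $t$ are tight, and it suffices to show that the normalized trace of the covariance tends to $1-q$.

Up to bounded rank, $-\nabla^2F(m)$ equals $\Lambda^{-1}+\beta^2(1-q_m)I-\beta\tW$. By Pastur's theorem~\cite{Pas} its spectral law has a limit, which is supported on $[c,\infty)$. The integral $g(y)$ of $(\,\cdot+y)^{-1}$ against this limit is analytic for $y>-c$. For large $y$ it is the small solution of
\[
g=\E(1/\ell+b+y-\beta^2g)^{-1}.
\]
This solution is parametrized by $g=\E(1/\ell+w)^{-1}$ and $y=w-b+\beta^2g$. For $w\ge0$ we have $dy/dw\ge1-\lambda>0$, and $y=0$ at $w=0$. Analytic continuation gives $g(0)=\E\ell=1-q$.

\emph{Ising spins.} Here $r=-2\sqrt{q_m}\,s$ for $j=1$ and $r=0$ for $j=3$. Put $a=e\cdot\sigma/\sqrt N$ and $a'=\zeta\cdot\sigma/\sqrt N$. We must show that $(a,a')$ tends to $p_0=(\sqrt q,\beta\sqrt q(1-q))$. It is enough to prove this in the original model, with $m=m_*$. We can then shrink $M_N$ and use contiguity.

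By~\eqref{eq:W}, $e^TWe\to2\beta(1-q)$. Using $S(\tanh y)=\log2\cosh y-y\tanh y$ and integration by parts, we get
\begin{equation}\label{eq:RS}
F(m)/N\to\mathrm{RS}:=\E\log2\cosh Y+\beta^2(1-q)^2/4 .
\end{equation}
So Proposition~\ref{prop:loop} gives $\log Z_N\ge N\,\mathrm{RS}-o_\pr(N)$. With Guerra's replica symmetric upper bound~\cite[Section 1.3]{Tal} and concentration, this recovers $N^{-1}\E\log Z_N\to\mathrm{RS}$. Assumption~\ref{ass} is open in $\beta$. By convexity, the derivatives $\frac\beta2(1-\E\la R_{12}^2\ra)$ converge to $\partial_\beta\mathrm{RS}=\frac\beta2(1-q^2)$. For every unit vector $w$, even one depending on $W$, it follows that
\begin{equation}\label{eq:Frob}
\E\la(w\cdot\sigma)^2\ra/N\le\E\|\la\sigma\sigma^T\ra\|_F/N=\E\la R_{12}^2\ra^{1/2}\le q+o(1).
\end{equation}
In case (W) the same holds at zero field, where the limiting free energy is the same. Since $q=0$, this settles case (W).

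In case (P), work under $Q_m$. Fix a point $(a_0,a_0')\ne p_0$ with $a_0^2\le q$, and restrict $\sigma$ to $|(a,a')-(a_0,a_0')|\le\eps$. By~\eqref{eq:W},
\[
H_N(\sigma)=\tfrac\beta2(P\sigma)^T\tW P\sigma+\sum_i(h+\beta a_0z_i)\sigma_i+O(\eps N).
\]
Interpolate between the first term and $\beta(q-a_0^2)^{1/2}g\cdot P\sigma$. As $\|P\sigma\|_N^2=1-a_0^2+O(\eps)$, the cost is at most $\beta^2N(1-q)^2/4+O(\eps N)$. Then remove the two constraints with multipliers $y_1,y_2$. With high probability, the restricted free energy per spin is at most
\[
\E\log2\cosh\bigl(Y'+y_1f(\eta)+y_2\eta\bigr)-y_1a_0-y_2a_0'+\beta^2(1-q)^2/4+O(\eps).
\]
Here $Y'=h_\infty+\beta\sqrt q\eta'$, and $\eta'$ is a standard Gaussian with correlation $a_0/\sqrt q$ to $\eta$.

At $y=0$ the main term equals $\mathrm{RS}$. Its $y_1$-derivative there is $\sqrt q\,\chi(a_0/\sqrt q)-a_0$. By~\eqref{eq:chi} this is positive unless $a_0=\sqrt q$. If $a_0=\sqrt q$, the $y_2$-derivative is $\beta\sqrt q(1-q)-a_0'\ne0$. So suitable $y$ and $\eps$ make the bound strictly smaller than $\mathrm{RS}$. The Gibbs weight of this neighborhood therefore tends to zero.

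Hence, in the original model, every limit law of $(a,a')$ is carried by $\{p_0\}\cup\{a^2>q\}$. By~\eqref{eq:Frob}, the mean of $a^2$ under such a law is at most $q$. The law is thus the point mass at $p_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Fix a typical sequence. By Lemma~\ref{lem:band}, if $\delta_N\to0$ slowly enough, each integral in~\eqref{eq:ident} equals $I_j(1+o_\pr(1))$ under $Q_m$. Proposition~\ref{prop:loop} gives $I_1/I_2\to(1-\lambda)^{1/2}$ in probability. By contiguity this is part (a). In case (W) we also have $I_1/I_3\to1$, that is,
\begin{equation}\label{eq:weak}
\log Z_N(\beta,h)-\log Z_N(\beta,0)-\bigl(F(m_*)-F(0)\bigr)\to0\quad\text{in probability.}
\end{equation}

For part (b), recall that $D_m$ is proportional to $\det(-\nabla^2F(m))$ on $\cG_m$. By~\eqref{eq:ident}, $D_m=d_NI_2^{-2}(1+o_\pr(1))$ for some deterministic $d_N$. Since $D_m$ has mean one and $D_m^{\pm1}$ are bounded in $L^2$, it follows that
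\[
(I_1,D_m)\Longrightarrow\bigl(c_1\cY,\ \cY^{-2}/\E\cY^{-2}\bigr)\qquad\text{under }Q_m .
\]
The law of $\log\cY$ is $\N(-v/2,v)$. Tilting by $\cY^{-2}$ turns it into $\N(-5v/2,v)$. By uniform integrability, $\log Z_N-F(m)$ converges under $\nu_m$ to $\N(\log c_1-5v/2,v)$. Finally,
\[
\log c_1-\tfrac52v=\tfrac34\log(1-\lambda)-\tfrac12\log(1-\lambda').
\]
The conditional law of $W$ given $m_*=m$ is within $o(1)$ of $\nu_m$, which proves (b).\qed

\section{Tree Expansion for General Disorder}\label{sec:general}

We now assume the hypotheses of Theorem~\ref{thm:general}. Put $\delta=(1-\beta)^2/8$. If $\|W\|\le2+\delta$, then~\eqref{eq:hess} gives $-\nabla^2F\ge4\delta$ on $\{q_m\le\delta\}$. Since $\nabla F(0)=h\one$, the maximizer $m$ in the definition of $\cT_N$ has $\|m\|_N\le Ch$. For large $N$ it is the unique critical point in that set. So for Gaussian disorder, Theorem~\ref{thm:general}(a) is~\eqref{eq:weak}.

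Fix a small $a>0$, and replace each off-diagonal entry by $W_{ij}\one\{|W_{ij}|\le N^{-a}\}$. By the moment assumption, with high probability this changes nothing. The truncated entries are symmetric, with variance $N^{-1}+o(N^{-2})$ and fourth moment $O(N^{-2})$.

For a symmetric matrix with independent symmetric entries of variance at most $1/N$ and size at most $N^{-a}$, \cite[Corollary 3.12]{BvH} bounds the probability that the norm exceeds $2+\delta/4$ by $N\exp(-cN^{2a})$. After adding the Gaussian diagonal, we obtain for large $N$
\begin{equation}\label{eq:norm}
\pr(\|W\|>2+\delta/2)\le N^{-3}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}(a)}
Let $\mathcal R=\log Z_N(\beta,h)-\log Z_N(\beta,0)-\cT_N$, and let $\varphi$ be a bounded function with four bounded derivatives. Under $\E_p$, let each off-diagonal entry independently follow the truncated law of the given disorder with probability $p$, and the truncated Gaussian law otherwise. We show that $\E_1\varphi(\mathcal R)-\E_0\varphi(\mathcal R)\to0$.

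First, for fixed $p$, we have $\E_p\la R_{12}^2\ra\to0$ both at field $h$ and at field zero. Indeed, $N^{-1}\log Z_N\to\log2+\beta^2/4$ in probability, by universality of the free energy~\cite{CH}. Two uniform configurations have overlap $y$ with probability at most $e^{-Ny^2/2}$. Hence
\[
\E_p\sum_{|R_{12}|>\eps}e^{H_N(\sigma^1)+H_N(\sigma^2)}\le4^N\exp\bigl(\beta^2N/2-(1-\beta^2)\eps^2N/2+o(N)\bigr),
\]
and the claim follows. By exchangeability, $\E_p\la\sigma_1\sigma_2\ra^2\to0$.

Now fix all entries except $W_{12}=W_{21}=w$. Suppose that the matrix with $w=0$ has norm at most $2+\delta/2$. Define, at $w=0$,
\[
\Delta=|\la\sigma_1\sigma_2\ra_h|+|\la\sigma_1\sigma_2\ra_0|+|m_1|+|m_2|\le4,
\]
where the subscript on the average indicates the field. We claim that
\begin{equation}\label{eq:der}
|\partial_w^i\mathcal R|\le C\Delta\qquad\text{for }1\le i\le4,\ |w|\le\delta/2 .
\end{equation}
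Each $\log Z_N$ depends on $w$ through $\log\cosh\beta w+\log(1+\la\sigma_1\sigma_2\ra\tanh\beta w)$, with the average taken at $w=0$. The first term cancels in $\mathcal R$, and the second satisfies~\eqref{eq:der}.

Next, $\partial_w\cT_N=\beta m_1m_2$. The vector $y=\tanh^{-1}m$ solves
\[
y-h\one-\beta W\tanh y+\beta^2(1-\|\tanh y\|_N^2)\tanh y=0 .
\]
Put $M=\nabla^2F(m)+\Lambda^{-1}$, a matrix of bounded norm. The Jacobian of the equation in $y$ is $I-M\Lambda$. Its inverse $I+M(-\nabla^2F)^{-1}$ is bounded. The higher derivatives of the equation, including the mixed ones, are multilinear maps on $\ell^2$ with norms bounded uniformly in $N$. Its derivative in $w$ has norm at most $|m_1|+|m_2|$. Thus $|\partial_wy|\le C(|m_1|+|m_2|)$, and Gronwall's inequality gives $|m_1|+|m_2|\le C\Delta$ on the whole interval. Differentiating twice more gives $|\partial_w^iy|\le C\Delta$ for $1\le i\le3$. This proves~\eqref{eq:der}.

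Expand $\varphi(\mathcal R)$ in $w$ to third order, with a fourth order remainder. By~\eqref{eq:der} and the moment bounds, its means under the two laws of $w$ differ by at most $C\Delta N^{-2}$. Set $\Delta=0$ when the norm condition fails. Summing over the edges and using~\eqref{eq:norm}, we get
\[
\Bigl|\frac d{dp}\E_p\varphi(\mathcal R)\Bigr|\le C\,\E_p\Delta+C/N .
\]
Setting $w=0$ changes each term of $\Delta$ by $O(N^{-a})$. So the overlap bound, the estimate $\|m\|_N\le Ch$ and exchangeability give $\E_p\Delta\to0$ for each $p$. Dominated convergence completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:general}(b)}
The critical point equation is
\begin{equation}\label{eq:fix}
m=G\bigl(h\one+\nabla U(m)\bigr).
\end{equation}
Solving it in powers of $h$ expresses $\one\cdot m$ as a sum over trees with one marked leaf. In other words, $\one\cdot m=\sum_k2kh^{2k-1}T_k$ as a formal series. Since $\partial_h\cT_N=\one\cdot m$, it remains to show that $m$ is analytic on a large enough disc.

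Let $\Pi$ project each complex coordinate onto the disc of a small fixed radius $\delta_1$. Put $\Psi(m)=\nabla U(\Pi m)$. This map is $C\delta_1^2$-Lipschitz on $\mathbb C^N$, and $\Psi_i(m)=0$ whenever $m_i=0$. Suppose that $\|W\|\le2+\delta$, so that $\|G\|\le C$. By contraction, the equation $G^{-1}m=h\one+\Psi(m)$ has a unique solution for each $h\in\mathbb C$. It satisfies $m(0)=0$ and $\|m(h)-m(h')\|_N\le C|h-h'|$.

Let $m^{(i)}$ solve the same system with the $i$-th equation replaced by $m_i=0$. Set $m^{(i)}=0$ if the corresponding minor of $W$ has norm above $2+\delta$. Then $m^{(i)}$ is independent of the $i$-th row of $W$, and $\|m^{(i)}\|_N\le C|h|$. It satisfies the full system except for an error
\[
\epsilon_i=h+\beta\sum_{i'}W_{ii'}m^{(i)}_{i'}
\]
in coordinate $i$. By contraction again, $|m-m^{(i)}|\le C|\epsilon_i|$. Writing $\bar\epsilon=\max_i|\epsilon_i|$, we deduce that $\|m\|_\infty$ and all $\|m^{(i)}\|_\infty$ are at most $C\bar\epsilon$. Bernstein's inequality shows that, outside a further event of probability $N^{-5}$,
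\[
\bar\epsilon\le C|h|\sqrt{\log N}+CN^{-a}(\log N)\,\bar\epsilon .
\]
Hence $\|m\|_\infty\le C|h|\sqrt{\log N}$.

Apply this on a grid of mesh $1/N$ in the disc $|h|\le h_0:=c/\sqrt{\log N}$, and use the Lipschitz bound in $h$ between grid points. If $c$ is small, then with high probability $\|m(h)\|_\infty<\delta_1$ on the whole disc. There $m(h)$ solves~\eqref{eq:fix}, and it is holomorphic by the implicit function theorem. For real $h$ it is the maximizer that defines $\cT_N$.

Since $|\one\cdot m(h)|\le CN|h|$, Cauchy's estimate gives $|T_k|\le CNh_0^{2-2k}$. This proves the bound on $T_k$ and the convergence of the series. If $h=\rho N^{-\alpha}$, the terms with $2k\alpha>1$ sum to $o(1)$, and part (a) gives the last assertion.\qed

\section{Further Questions}\label{sec:open}

\subsection{General disorder in a positive field}
Theorem~\ref{thm:gauss} is proved only for Gaussian disorder. We expect it to persist for symmetric disorder, with corrections that depend on the fourth cumulant. The comparison of Section~\ref{sec:general} would need a non-Gaussian version of Proposition~\ref{prop:tap}. It would also need the limits of the derivatives in~\eqref{eq:der}, which no longer vanish.

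\subsection{The AT line}
At $\lambda=1$ the loop variances $v_k$ are not summable and our Hessian bound degenerates. It would be interesting to know whether an exact TAP solution still exists there, and whether $\log Z_N-F(m_*)$ is Gaussian on the scale $\sqrt{\log N}$.

\end{document}
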